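# Too many centers: a phase transition for overfitted k-means in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Amini showed that k-means with more centers than true clusters can recover a refinement of the true partition, under a condition on the noise that does not tighten as centers are added. We determine how far this condition can be relaxed for the exact k-means solution in high dimension, and find that extra centers have a price. The $n$ observations consist of a fixed, finite-dimensional signal, scaled by $\Delta$, plus isotropic Gaussian noise with $d$ further coordinates. The number of centers satisfies $L\to\infty$, $L\le n/\log^5 n$ and $d\gtrsim n\log L/L$. When the signal determines the labels, the misclassification rate vanishes if and only if $\Delta^4\gg dL/(n\log L)$. At the critical scale it is governed by a rate–distortion problem at an explicit temperature. For two balanced spherical Gaussians we obtain its exact limit, and the exact threshold below which it equals that of random guessing. In particular, when $d=n$ and the separation is any constant, every diverging $L\le n/\log^5n$ gives chance-level error.

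## 1 Introduction

Given points $x_1,\dots,x_n$ in a Euclidean space, k-means with $L$ centers looks for a label vector $\tilde z\in[L]^n$ that minimizes

$$\mathrm{SS}(\tilde z)=\sum_{i=1}^n\|x_i-\bar x_{\tilde z_i}\|^2, \tag{1}$$

where $\bar x_\ell$ is the mean of the cell $\{i:\tilde z_i=\ell\}$. Suppose that the points also carry true labels $z_i\in[K]$. When $L>K$ the fit is *overfitted*, and the natural goal is that almost every cell be almost pure.

Zhang and Amini [16] introduced this notion of label consistency and proved guarantees for every constant-factor approximation algorithm. For sub-Gaussian mixtures, and for noisy mixtures of curves with enough centers, their main requirement is that the norm of the noise be small relative to the separation. Adding centers never tightens this requirement. It can also help, since curved clusters that defeat $K$ centers are refined by $L\asymp\sqrt{n\log n}$ centers.

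Much weaker separation suffices when $L=K$; see [9, 5, 10, 3]. For example, take two balanced Gaussians $N(\pm\Delta e_1,I)$ in dimension $d+1$. The condition of [16] reads $\Delta^2\gg d$. In contrast, Even, Giraud and Verzelen [3, Theorem 2] show that if $\Delta^2\ge C(1+\sqrt{d/n})$, then with high probability exact 2-means has error at most

$$\exp\big(-c\min\{\Delta^2,\ n\Delta^4/d\}\big). \tag{2}$$

One might hope that the overfitted guarantees can be improved to the same level, still with no price for the extra centers.

In this paper we show that they cannot, and we compute the price in the regime $L\to\infty$, $L\le n/\log^5n$, $d\gtrsim n\log L/L$. For the two Gaussians above, the error of exact $L$-means undergoes a phase transition at

$$\frac{2n\log L}{dL}=\frac1{\Delta^2}-\log\Big(1+\frac1{\Delta^2}\Big). \tag{3}$$

When the left side is the smaller one, the cells are asymptotically no purer than those of a random partition. We find the limiting error on both sides of the transition. We also obtain a necessary and sufficient condition for consistency for general finite-dimensional signals, including mixtures of curves. Exact k-means is among the algorithms covered by [16], so the necessary condition limits every improvement of the results there.

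The failure is a property of the global optimum. It therefore differs from the high-dimensional failure of Lloyd's iterations with $L=K=2$ found by Lederman et al. [7]. The limiting variational problem is classical. It is both nonparametric maximum likelihood for a location mixture [8] and the rate–distortion problem behind deterministic annealing [13]; see also [14] on Gaussian mixtures fitted with a misspecified variance. There the temperature is chosen by the user. Here it is produced by a hard-assignment optimizer overfitting the noise.

The main difficulty is that the gain from overfitting the noise is $\log L$ times larger than the contribution of the signal, so it must be found to second order. Our upper bound is a first moment calculation, as in Banks et al. [1]. For the matching lower bound we extract cells one at a time, following Bollobás's idea for coloring random graphs [2]. Each step uses the conditional second moment method [1, 11] on a spread family of sets, in the sense of [4]. The steps are joined by Talagrand's transportation inequality [15].

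**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. Bold capitals such as $\mathbf W$ denote the matrices with rows $w_1,\dots,w_n$. We write $\Pi_{\tilde z}$ for the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each cell of $\tilde z$, so that $\mathrm{SS}(\tilde z)=\|\mathbf X-\Pi_{\tilde z}\mathbf X\|^2$. Mutual information is $I$, binary entropy is $h$, and logarithms are natural. The constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 Main Results

We begin with the model. Fix $r\ge1$, $K\ge2$, and a random pair $(\Theta,Z)\in\mathbb R^r\times[K]$ with $\mathbb E\|\Theta\|^2<\infty$ and $\pi_k:=\mathbb P(Z=k)>0$ for all $k$. Let $(\theta_i,z_i)$ be independent copies of this pair, and let

$$x_i=(\Delta\theta_i+g_i,\ w_i)\in\mathbb R^r\times\mathbb R^d,\qquad g_i\sim N(0,I_r),\quad w_i\sim N(0,I_d),$$

with all noise vectors independent of each other and of the $(\theta_i,z_i)$. The parameters $\Delta>0$, $d$ and $L$ depend on $n$. We assume the following throughout.

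**Assumption 1.** *As $n\to\infty$ we have $L\to\infty$, $L\le n/\log^5n$, and $d\ge c_0\,n\log L/L$ for a constant $c_0>0$.*

The last condition is automatic when $d\gtrsim n$. Let $\psi(x)=\frac12(x-\log(1+x))$. Define $b=b_n>0$ and two derived quantities by

$$\psi(b)=\frac{n\log L}{dL},\qquad \tau_n=\frac b{1+b},\qquad \lambda_n=b\Delta^2. \tag{4}$$

Under Assumption 1, $b$ is bounded and $b\asymp\sqrt{n\log L/(dL)}$. If $b\to0$, then $b\sim2\sqrt{n\log L/(dL)}$.

Throughout, $\hat z$ is any label vector satisfying

$$\mathrm{SS}(\hat z)\le\min_{\tilde z}\mathrm{SS}(\tilde z)+\varepsilon_n\,n/b$$

for a deterministic sequence $\varepsilon_n\to0$. Exact k-means is the case $\varepsilon_n=0$.

**Definition 1.** For $\omega:[L]\to[K]$, put $\mathrm{err}(\tilde z,\omega)=\frac1n\sum_i1\{\omega(\tilde z_i)\ne z_i\}$. The misclassification rate is $\mathrm{Miss}=\min_\omega\mathrm{err}(\hat z,\omega)$.

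In [16] the map $\omega$ must be onto. This changes the rate by at most $K/L\to0$, as one sees by relabeling the $K$ smallest cells.

### 2.1 Thresholds for consistency and collapse

Let $\sigma_*^2\in[0,\infty]$ be the optimal variance proxy of $\Theta$. This is the least $\sigma^2$ such that $\mathbb Ee^{\langle u,\Theta-\mathbb E\Theta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^r$.

**Theorem 1** (Thresholds). *Under Assumption 1 the following hold.*

*(a) Suppose that $Z$ is a function of $\Theta$. Then $\mathrm{Miss}\to0$ in probability if and only if $\lambda_n\to\infty$, that is, if and only if*

$$\Delta^4\gg\frac{dL}{n\log L}.$$

*(b) If $\limsup\lambda_n\sigma_*^2<1$, then $\mathrm{Miss}\to1-\max_k\pi_k$ in probability.*

*(c) Suppose that $\Theta=\xi^*_Z$ for distinct points $\xi^*_1,\dots,\xi^*_K$, and that $\pi_k=1/K$ for all $k$. If $\liminf\lambda_n\sigma_*^2>1$, then $\limsup\mathbb E\,\mathrm{Miss}<1-1/K$.*

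The limit in (b) is the error made by giving every point the most common label. By (c), the threshold $\lambda_n\sigma_*^2=1$ is exact for every balanced spherical Gaussian mixture, whatever the arrangement of its centers.

### 2.2 The limiting misclassification rate

Suppose now that $\tau_n\to\tau\in[0,1)$ and $\lambda_n\to\lambda<\infty$. Set

$$a=\sqrt{\lambda(1-\tau)},\qquad Y=a\Theta+\sqrt\tau\,G,$$

where $G\sim N(0,I_r)$ is independent of $(\Theta,Z)$. For a measure $\nu$ on $\mathbb R^r$, let

$$f_\nu(y)=\int e^{-\|y-u\|^2/2}\,\nu(du),\qquad F(\nu)=\mathbb E\log f_\nu(Y).$$

Let $F^*$ be the maximum of $F$ over probability measures, and let $\mathcal M$ be the set of maximizers.

**Definition 2.** For a probability measure $\nu$, let $U$ have conditional law $e^{-\|Y-u\|^2/2}\nu(du)/f_\nu(Y)$ given $(\Theta,Z,G)$. We write $e(\nu)=1-\mathbb E\max_k\mathbb P(Z=k\mid U)$ for the Bayes error of predicting $Z$ from $U$.

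**Theorem 2** (Limiting error and cost). *Under Assumption 1, if $\tau_n\to\tau$ and $\lambda_n\to\lambda<\infty$, then*

$$\min_{\nu\in\mathcal M}|\mathrm{Miss}-e(\nu)|\to0\quad\text{in probability.}$$

*Moreover,*

$$\min_{\tilde z}\mathrm{SS}(\tilde z)=\|\mathbf W\|^2-Ld(1+b)-\frac{2n}{\tau_n}\big(F^*+o_P(1)\big).$$

**Remark 1.** In the original units, the error is that of the following procedure. Fit a Gaussian location mixture to the first $r$ coordinates by nonparametric maximum likelihood, using the inflated variance $1+1/b$ in place of $1$. Then assign each point to a component *at random*, according to its posterior probabilities. Adding centers lowers $b$, and so coarsens the resolution at which k-means sees the signal.

## 3 The case against overfitting

### 3.1 Mixture of two Gaussians

For two Gaussians the variational problem can be solved exactly.

**Proposition 1.** *Let $r=1$ and let $\Theta=Z$ be uniform on $\{-1,1\}$. Suppose that Assumption 1 holds, $\tau_n\to\tau$ and $\lambda_n\to\lambda\in[0,\infty]$. Then, in probability,*

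$$\mathrm{Miss}\to\begin{cases}1/2,&\lambda\le1,\\[2pt] \mathbb E\big[(1+e^{2u_*(a+\sqrt\tau G)})^{-1}\big]\in(0,1/2),&1<\lambda<\infty,\\[2pt] 0,&\lambda=\infty,\end{cases}$$

*where $u_*$ is the positive solution of $u=\mathbb E[Y\tanh(uY)]$.*

The equation $\lambda_n=1$ is (3). When $d\gg n\log L/L$ we have $\tau=0$, and the limit for finite $\lambda$ simplifies to

$$\frac{1-\mu}2,\qquad \mu=\tanh(\lambda\mu),\qquad \lambda=\lim\,2\Delta^2\sqrt{\frac{n\log L}{dL}},$$

where $\mu$ is the largest solution. The purity of the cells is thus the Curie–Weiss magnetization.

**Example 1.** Let $d=n$. If $\Delta$ is a large constant, then 2-means has error at most $e^{-c\Delta^2}$ by (2). Yet $\mathrm{Miss}\to1/2$ for every diverging $L\le n/\log^5n$, however slowly it grows.

Now let $\Delta=n^{1/9}$. By (2), 2-means recovers every label with high probability. With $L\asymp\sqrt{n\log n}$, the number of centers used in [16] for curves, we have $\lambda_n\asymp n^{-1/36}(\log n)^{1/4}\to0$. So again $\mathrm{Miss}\to1/2$. □

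### 3.2 Mixture of curves

Let $\Theta$ follow a fixed mixture of separated sub-Gaussian curves in $\mathbb R^r$, as in [16, Section 3.1]. Then $Z$ is a function of $\Theta$, and $\sigma_*^2<\infty$.

In the notation of [16], let $\bar\alpha_n$ be the root mean square norm of the noise and $\delta$ the distance between the scaled curves. In our model $\bar\alpha_n/\delta\asymp\sqrt d/\Delta$. Corollary 1 of [16] gives consistency when $\bar\alpha_n/\delta\to0$. Under Assumption 1, Theorem 1(a) shows that exact k-means is consistent if and only if

$$\frac{\bar\alpha_n}{\delta}\ll\Big(\frac{nd\log L}{L}\Big)^{1/4}.$$

For exact k-means in this model, the noise condition of [16] can therefore be relaxed by the factor on the right, and by no more. The same holds for the spherical Gaussian case of [16, Example 2].

**Example 2** (Line and circle). With equal probabilities, let $\Theta$ be uniform on the unit circle or standard Gaussian on the axis of that circle. This model is used in [16] as a case where two centers are too few. Take $d=n$, $\Delta=n^{1/8}$, and any diverging $L\le n/\log^5n$. Then $\mathrm{Miss}\to0$ if $L/\log L\ll\sqrt n$, while $\mathrm{Miss}\to1/2$ if $L/\log L\gg\sqrt n$. Overfitting first repairs the clustering and later destroys it. □

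## 4 Proofs

Put $a_n=\Delta\sqrt{\tau_n}=\sqrt{\lambda_n(1-\tau_n)}$ and $y_i=a_n\theta_i+\sqrt{\tau_n}\,g_i$. Then $\frac{\tau_n}2\mathrm{SS}(\tilde z)=\frac{\tau_n}2\|\mathbf W\|^2-H(\tilde z)$, where

$$H(\tilde z)=\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2-\frac12\|\mathbf Y-\Pi_{\tilde z}\mathbf Y\|^2 .$$

Hence $H(\hat z)\ge\max H-o(n)$. The leading term of $\max H$ will be

$$A_n:=\frac{Ld}2\log(1+b)+n\log L=\frac{\tau_n}2Ld(1+b),$$

where the equality follows from (4).

We use three lemmas, which are proved in Appendix B. The first collects standard facts about the variational problem (compare [8]). For a probability measure $\nu$, put

$$D_k^\nu(u)=\mathbb E\Big[1\{Z=k\}\frac{e^{-\|Y-u\|^2/2}}{f_\nu(Y)}\Big],\qquad D^\nu=\sum_kD_k^\nu .$$

Then $\mathbb P(Z=k,U\in du)=D^\nu_k(u)\,\nu(du)$, so $e(\nu)=1-\int\max_kD_k^\nu\,d\nu$.

**Lemma 1.** *(i) The set $\mathcal M$ is nonempty and weakly compact. It contains every sub-probability measure $\nu$ with $F(\nu)\ge F^*$.*

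*(ii) A probability measure $\nu$ lies in $\mathcal M$ if and only if $D^\nu\le1$ everywhere. In that case every member of $\mathcal M$ is concentrated on $\{D^\nu=1\}$.*

*(iii) Up to null sets, $f_\nu(Y)$ is the same for all $\nu\in\mathcal M$. The resulting functions $D_k=D_k^\nu$ are positive, bounded and continuous, and $e$ is positive and continuous on $\mathcal M$.*

The second lemma is the upper bound. Let $\Gamma=n^{-1}\mathbb Z^r\cap[-n,n]^r$. For $\xi\in\Gamma^L$, let $\nu_\xi=\frac1L\sum_\ell\delta_{\xi_\ell}$ and

$$q_\xi(\ell\mid y)=\frac{e^{-\|y-\xi_\ell\|^2/2}}{Lf_{\nu_\xi}(y)},\qquad \overline{\mathrm{err}}(\xi,\omega)=\frac1n\sum_{i,\ell}q_\xi(\ell\mid y_i)\,1\{\omega(\ell)\ne z_i\}.$$

**Lemma 2** (Upper bound). *With probability tending to one, $\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2\le A_n+\log n$ for all $\tilde z$. Also, with probability tending to one, simultaneously for all $\tilde z$, $\xi\in\Gamma^L$ and $\omega$,*

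$$\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2-\frac12\sum_i\|y_i-\xi_{\tilde z_i}\|^2\le A_n+\sum_i\log f_{\nu_\xi}(y_i)-n\big(\mathrm{err}(\tilde z,\omega)-\overline{\mathrm{err}}(\xi,\omega)\big)^2+o(n).$$

The third lemma is the heart of the argument. It says that we can prescribe the composition of the cells at a cost of only a mutual information.

**Lemma 3** (Construction). *Fix $\eta\in(0,1)$, finite sets $\mathcal T$ and $\mathcal U$, and a law $(P_{tu})$ on $\mathcal T\times\mathcal U$ with positive marginals $(p_t)$ and $(q_u)$. Let $I(P)$ be its mutual information. Let $t_1,\dots,t_n\in\mathcal T$ be independent draws from $(p_t)$, independent of $\mathbf W$. With probability tending to one, there exist $\tilde z\in[L]^n$ and a map $\mathrm{tag}:[L]\to\mathcal U$ such that*

$$\#\{i:t_i=t,\ \mathrm{tag}(\tilde z_i)=u\}=nP_{tu}+o(n)\quad\text{for all }t,u,$$

$$\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2\ge A_n-nI(P)-\eta n-o(n).$$

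*Proof of Theorem 2.* **Step 1: a lower bound on $\max H$.** Take $\nu\in\mathcal M$ and $U$ as in Definition 2. Writing $Q_Y$ for the conditional law of $U$, we have

$$F(\nu)=-\tfrac12\mathbb E\|Y-U\|^2-\mathbb E\,\mathrm{KL}(Q_Y\|\nu)\le-\tfrac12\mathbb E\|Y-U\|^2-I(Y;U). \tag{5}$$

In particular $U$ is square integrable. Choose finite-valued functions $Y'$ of $Y$ and $U'$ of $U$ that are within $\eta$ of them in $L^2$. Then $I(Y';U')\le I(Y;U)$.

Apply Lemma 3 to the law of $(Y',U')$, taking $t_i$ to be the value of $Y'$ at $a\theta_i+\sqrt\tau g_i$. Cell means minimize the sum of squares, so the resulting $\tilde z$ satisfies

$$\frac{\|\mathbf Y-\Pi_{\tilde z}\mathbf Y\|}{\sqrt n}\le\Big(\frac1n\sum_i\|y_i-t_i\|^2\Big)^{1/2}+\Big(\frac1n\sum_i\|t_i-\mathrm{tag}(\tilde z_i)\|^2\Big)^{1/2}\le(\mathbb E\|Y-U\|^2)^{1/2}+3\eta+o_P(1).$$

Since $\eta$ is arbitrary, Lemma 3 and (5) give

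$$\max H\ge A_n+nF^*-o_P(n). \tag{6}$$

**Step 2: comparison with the upper bound.** With probability tending to one, $\max_i\|y_i\|\le n$. Let $\xi_\ell\in\Gamma$ be the rounded mean of the $y_i$ in cell $\ell$ of $\hat z$, chosen arbitrarily if the cell is empty. Then $\sum_i\|y_i-\xi_{\hat z_i}\|^2\le\|\mathbf Y-\Pi_{\hat z}\mathbf Y\|^2+r/n$. Write $\nu_n=\nu_\xi$. Lemma 2 and (6) yield, uniformly in $\omega$,

$$F^*-o_P(1)\le\frac{H(\hat z)-A_n}n\le\frac1n\sum_i\log f_{\nu_n}(y_i)-\big(\mathrm{err}(\hat z,\omega)-\overline{\mathrm{err}}(\xi,\omega)\big)^2+o_P(1). \tag{7}$$

**Step 3: passage to the limit.** Every subsequence has a further one along which, almost surely, (7) holds eventually with vanishing error terms and the empirical law of $(y_i,z_i)$ converges weakly to that of $(Y,Z)$. Fix such a realization. It suffices to prove both claims along each further subsequence on which $\nu_n$ converges vaguely, say to $\nu$.

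The functions $f_{\nu_n}\le1$ are uniformly Lipschitz and converge pointwise to $f_\nu$, hence locally uniformly. Truncating the logarithm from below and then removing the truncation gives

$$\limsup\frac1n\sum_i\log f_{\nu_n}(y_i)\le F(\nu).$$

By (7) and Lemma 1(i), it follows that $\nu\in\mathcal M$, that $(H(\hat z)-A_n)/n\to F^*$, and that $\mathrm{err}-\overline{\mathrm{err}}\to0$ uniformly in $\omega$. The second of these facts is the formula for the cost.

Now take any maps $\omega_n$, and split $\nu_n=\sum_k\nu_{n,k}$ according to the value of $\omega_n(\ell)$. Along a further subsequence, $\nu_{n,k}\to\nu^{(k)}$ weakly, with $\sum_k\nu^{(k)}=\nu$. Since $f_\nu>0$,

$$\overline{\mathrm{err}}(\xi,\omega_n)=1-\frac1n\sum_i\frac{f_{\nu_{n,z_i}}(y_i)}{f_{\nu_n}(y_i)}\ \longrightarrow\ 1-\sum_k\int D_k\,d\nu^{(k)}\ \ge\ e(\nu).$$

Choosing the optimal $\omega_n$ shows that $\liminf\mathrm{Miss}\ge e(\nu)$. If instead $\omega_n(\ell)\in\arg\max_kD_k(\xi_\ell)$, then each $\nu^{(k)}$ is concentrated on the closed set $\{D_k=\max_jD_j\}$, and the last inequality is an equality. Hence $\mathrm{Miss}\to e(\nu)$. □

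*Proof of Theorem 1.* Translating the data, we may assume that $\mathbb E\Theta=0$. Passing to subsequences, we may assume that $\tau_n\to\tau<1$ and $\lambda_n\to\lambda\in[0,\infty]$.

(a) If $\lambda<\infty$, then $\min_{\mathcal M}e>0$ by Lemma 1, and Theorem 2 rules out consistency.

Let $\lambda=\infty$, so that $a_n\to\infty$. Take a finite-valued function $\Theta'$ of $\Theta$ within $\eta$ of it in $L^2$. Apply Lemma 3 to the law of $(\Theta',\Theta')$, whose mutual information is a finite constant $C_\eta$. Using the centers $a_n\mathrm{tag}(\ell)$, we get

$$\max H\ge A_n-(C_\eta+2)n-\tfrac12na_n^2(\eta+o_P(1))^2 .$$

By Lemma 2, $H(\hat z)\le A_n+\log n-\frac12\|\mathbf Y-\Pi_{\hat z}\mathbf Y\|^2$. Divide by $na_n^2$, and note that $\frac1n\sum_i\|y_i/a_n-\theta_i\|^2\to0$ in probability. Since $\eta$ is arbitrary,

$$\frac1n\sum_i\|\theta_i-\bar\theta_{\hat z_i}\|^2\to0\quad\text{in probability,} \tag{8}$$

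where $\bar\theta_\ell$ is the mean of the $\theta_i$ in cell $\ell$.

Because $Z$ is a function of $\Theta$, for each $\eta>0$ there are Lipschitz functions $\varphi_k$ with $\sum_k\mathbb E|\varphi_k(\Theta)-1\{Z=k\}|\le\eta$. Choose $\omega(\ell)\in\arg\max_k\varphi_k(\bar\theta_\ell)$. Every misclassified point has $\sum_k|\varphi_k(\bar\theta_{\hat z_i})-1\{z_i=k\}|\ge1$. So (8) gives $\mathrm{Miss}\le\eta+o_P(1)$.

(b) If $\sigma_*=0$, then $\Theta=0$ and we may take $\Delta=1$; so in all cases we may assume $\lambda<\infty$. We have

$$D^{\delta_0}(u)=e^{-(1-\tau)\|u\|^2/2}\,\mathbb Ee^{a\langle u,\Theta\rangle},\qquad a^2=\lambda(1-\tau). \tag{9}$$

If $\lambda\sigma_*^2<1$, this is less than $1$ for every $u\ne0$. Lemma 1(ii) then gives $\mathcal M=\{\delta_0\}$, and $e(\delta_0)=1-\max_k\pi_k$.

(c) By (a) we may assume $\lambda<\infty$. Since $\lambda\sigma_*^2>1$, the function (9) exceeds $1$ somewhere, so $\delta_0\notin\mathcal M$.

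Suppose that $e(\nu)=1-1/K$ for some $\nu\in\mathcal M$. Then $U$ is independent of $Z$, and therefore $\mathbb E[Y\mid U]=\sqrt\tau\,\mathbb E[G\mid U]$. Put $v=\mathbb E\|\mathbb E[G\mid U]\|^2$. Then

$$\mathbb E\|Y-U\|^2\ge\mathbb E\|Y\|^2-\tau v,\qquad I(Y;U)\ge I(G;U)\ge v/2 .$$

The last step uses that a law with mean $x$ has divergence at least $\|x\|^2/2$ from $N(0,I_r)$. Now (5) gives $F^*\le-\frac12\mathbb E\|Y\|^2=F(\delta_0)$, a contradiction. By compactness, $\max_{\mathcal M}e<1-1/K$, and Theorem 2 finishes the proof. □

*Proof of Proposition 1.* The case $\lambda=\infty$ is Theorem 1(a). If $\lambda\le1$, then (9) equals $e^{-(1-\tau)u^2/2}\cosh(au)$, which is less than $1$ for $u\ne0$. Hence $\mathcal M=\{\delta_0\}$ and the limit is $1/2$.

Let $1<\lambda<\infty$, so that $\mathbb EY^2>1$. On $[0,\infty)$ the map $u\mapsto\mathbb E[Y\tanh(uY)]$ is bounded and strictly concave, vanishes at $0$, and has slope $\mathbb EY^2$ there. It therefore has a unique positive fixed point $u_*$. For $\nu=\frac12(\delta_{u_*}+\delta_{-u_*})$,

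$$D(u):=D^\nu(u)=e^{(u_*^2-u^2)/2}\,\mathbb E\frac{\cosh(uY)}{\cosh(u_*Y)} .$$

Thus $D(\pm u_*)=1$, $D'(\pm u_*)=0$, and $D(u)\to0$ as $|u|\to\infty$. We claim that $D<1$ away from $\pm u_*$.

If $\tau=0$, then $D$ is proportional to $e^{-u^2/2}\cosh(au)$, whose only maximizers are $\pm u_*$.

If $\tau>0$, then $Y$ has density $p(y)\propto e^{-y^2/(2\tau)}\cosh(\alpha y)$ with $\alpha=a/\tau$. For $y>0$,

$$\frac1y\frac d{dy}\log\frac{p(y)}{f_\nu(y)}=1-\frac1\tau+\int_{u_*}^{\alpha}t\Big(\frac{\tanh(ty)}{ty}+\operatorname{sech}^2(ty)\Big)dt .$$

The right side is negative if $\alpha\le u_*$, and decreasing in $y$ if $\alpha>u_*$. So the even function $p/f_\nu$ is unimodal on $(0,\infty)$. The integrand in

$$e^{u^2/2}(D(u)-1)=\int e^{uy}e^{-y^2/2}\Big(\frac{p(y)}{f_\nu(y)}-\frac1{\sqrt{2\pi}}\Big)dy$$

therefore has at most four sign changes.

Laguerre's rule of signs [12, Part V] states that an everywhere absolutely convergent Laplace transform of a nonzero function has no more real zeros, counted with multiplicity, than the function has sign changes. Hence $\pm u_*$ are the only zeros of $D-1$, and both are exactly double. Since $D\to0$ at infinity, the claim follows.

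By Lemma 1(ii), $\nu\in\mathcal M$ and every maximizer is concentrated on $\{\pm u_*\}$. Lemma 1(iii) fixes the weights, so $\mathcal M=\{\nu\}$. Finally, $\mathbb P(U=-u_*\mid Y)=(1+e^{2u_*Y})^{-1}$. Its mean given $Z=1$ lies in $(0,1/2)$, and by symmetry this mean is $e(\nu)$. □

## References

[1] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 2018.

[2] B. Bollobás. The chromatic number of random graphs. *Combinatorica* 8, 1988.

[3] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

[4] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

[5] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.* 1, 2019.

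[6] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[7] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[8] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

[9] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[10] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50, 2022.

[11] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138, 2020.

[12] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[13] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* 40, 1994.

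[14] V. Serov, A. Balanov and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[16] L. Zhang and A. A. Amini. Label consistency in overfitted generalized k-means. *NeurIPS*, 2021.

## Appendix

## A Discussion

Our results concern solutions within $o(n/b)$ of the optimal cost, under isotropic Gaussian noise. The necessary conditions carry over to any guarantee that covers exact k-means, including those of [16]. The sufficient conditions are not claimed for general constant-factor approximations or for local search heuristics.

We do not treat bounded $L$, or the lower-dimensional regime $d=o(n\log L/L)$. We also study only the limit of $\mathrm{Miss}$, and not the event that it is exactly zero.

## B Proofs of the lemmas

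*Proof of Lemma 1.* (i) We have $F\le0$. Moreover $F$ is finite on probability measures, since $f_\nu(y)\ge c_\nu e^{-\|y\|^2}$. By Fatou's lemma, $F$ is upper semicontinuous on the vaguely compact set of sub-probability measures. Normalizing a measure of mass $t\in(0,1)$ increases $F$ by $\log(1/t)$. So the maximizers form a nonempty compact set of probability measures.

(ii) By monotone convergence, the right derivative of $t\mapsto F((1-t)\nu+t\delta_u)$ at $0$ is $D^\nu(u)-1$. This proves necessity. Conversely, $\log x\le x-1$ gives $F(\nu')-F(\nu)\le\int D^\nu d\nu'-1$. This proves sufficiency and the statement about supports.

(iii) Uniqueness of $f_\nu(Y)$ follows from strict concavity of the logarithm. Clearly $0<D_k\le1$. For $u$ in a cube, $e^{\langle Y,u\rangle}$ is at most the sum of its values at the vertices, so dominated convergence gives continuity. The claims about $e(\nu)=\int(D^\nu-\max_kD_k)\,d\nu$ follow. □

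*Proof of Lemma 2.* For fixed $\tilde z$, the variable $\|\Pi_{\tilde z}\mathbf W\|^2$ is chi-squared with at most $Ld$ degrees of freedom. Therefore

$$\mathbb E\exp\big(\tfrac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2\big)\le(1+b)^{Ld/2}.$$

Summing over the $L^n$ label vectors and using Markov's inequality proves the first claim.

For the second, condition on all $(y_i,z_i)$ and fix $(\xi,\omega)$. Under the product law $q(\tilde z)=\prod_iq_\xi(\tilde z_i\mid y_i)$, Hoeffding's inequality gives $q(|\mathrm{err}-\overline{\mathrm{err}}|>t)\le2e^{-2nt^2}$. Integrating this tail bound,

$$\mathbb E\sum_{\tilde z}q(\tilde z)\exp\Big(\tfrac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2+n(\mathrm{err}-\overline{\mathrm{err}})^2\Big)\le3(1+b)^{Ld/2}.$$

There are $(K|\Gamma|)^L=e^{O(L\log n)}=e^{o(n)}$ pairs $(\xi,\omega)$. Sum over them and apply Markov's inequality. The claim follows on substituting

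$$\log q(\tilde z)=-\tfrac12\sum_i\|y_i-\xi_{\tilde z_i}\|^2-n\log L-\sum_i\log f_{\nu_\xi}(y_i).\qquad\square$$

### B.1 Extracting one cell

Write $m=n/L\ge\log^5n$ and $\gamma=(\log L)^2/L$. Call a family $\mathcal F$ of $s$-element sets *spread* if a uniformly random member contains any given set $R$ with probability at most $\gamma^{|R|}$. If $\mathcal F$ consists of $N$ subsets of $[n]$ and $m/2\le s\le2m$, this implies

$$s(\log L-2\log\log L)\le\log N\le\log\binom ns\le s\log(2eL). \tag{10}$$

The next lemma shows that a small change to a Gaussian matrix creates a cell with nearly the first moment gain, while leaving the other rows exactly Gaussian.

**Lemma 4.** *Fix $\eta\in(0,1)$. Let $V\subset[n]$, and let $\mathcal F$ be a spread family of $N$ subsets of $V$ of size $s\in[m/2,2m]$. Define $\beta>0$ by $d\psi(\beta)=\log N-\eta s$. For large $n$, uniformly in $V$ and $\mathcal F$, a standard Gaussian matrix $\mathbf W\in\mathbb R^{V\times d}$ can be coupled with a set $B\in\mathcal F$ and a matrix $\mathbf W'$ so that:*

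*(i) given $B$, the rows of $\mathbf W'$ outside $B$ are independent standard Gaussian vectors;*

*(ii) $\frac1s\|\sum_{i\in B}w_i'\|^2\ge d(1+\beta)-C\sqrt{d\log n}$;*

*(iii) $\mathbb E\|\mathbf W-\mathbf W'\|^2\le C(1+mL^{-3/4})(\log L)^3/L$.*

*Proof.* By (10) and Assumption 1, $\beta$ is bounded, $d\beta^2\asymp s\log L$, and $d\gtrsim s\log L$.

**Step 1: a planted law.** Let $\mathbb Q$ be the standard Gaussian law. Under $\mathbb P_B$, let the columns be independent with covariance $I+\frac\beta s1_B1_B^\top$. For $R\subset B$ with $|R|=\rho s$, put $T_R=\frac1s\|\sum_{i\in R}w_i\|^2$. The marginal of $\mathbb P_B$ on the rows in $R$ has density

$$\Lambda_R=(1+\rho\beta)^{-d/2}\exp\Big(\frac{\beta T_R}{2(1+\rho\beta)}\Big)$$

with respect to $\mathbb Q$.

Let $E_B$ be the event that $T_B\ge d(1+\beta)-C_1\sqrt{d\log n}$ and that, for every nonempty $R\subset B$,

$$T_R\le d\rho(1+\rho\beta)+C_1\sqrt d\,\Big(\sqrt{\log n}+\sqrt{s(1-\rho)h(\rho)}\Big). \tag{11}$$

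We claim that $\mathbb P_B(E_B)\ge1-n^{-2}$ for a suitable constant $C_1$. For $0<\rho<1$, decompose

$$s^{-1/2}\sum_{i\in R}w_i=\rho\,\phi+\sqrt{\rho(1-\rho)}\,\phi_R,\qquad \phi=s^{-1/2}\sum_{i\in B}w_i .$$

Under $\mathbb P_B$ we have $\phi\sim N(0,(1+\beta)I_d)$, and $\phi_R\sim N(0,I_d)$ is independent of $\phi$.

For $x\le d$, each tail of $\chi^2_d-d$ beyond $4\sqrt{dx}$ has probability at most $e^{-x}$ [6, Lemma 1]. So $\|\phi\|^2=d(1+\beta)+O(\sqrt{d\log n})$ except with probability $2n^{-4}$. Take $x=sh(\rho)+4\log n$, which is at most $d$ for large $n$. Except with probability $2e^{-x}$,

$$\langle\phi,\phi_R\rangle\le\|\phi\|\sqrt{2x},\qquad\|\phi_R\|^2\le d+4\sqrt{dx}.$$

There are at most $e^{sh(\rho)}$ sets $R$ of each size. A union bound and an expansion of the square prove the claim.

Now choose $B$ uniformly from $\mathcal F$ and draw $\mathbf W'$ from $\mathbb P_B(\cdot\mid E_B)$. Since $E_B$ depends only on the rows in $B$, (i) and (ii) hold.

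Let $\mathbb P'$ be the law of $\mathbf W'$. Talagrand's inequality [15] provides a coupling with $\mathbf W\sim\mathbb Q$ such that $\mathbb E\|\mathbf W-\mathbf W'\|^2\le2\,\mathrm{KL}(\mathbb P'\|\mathbb Q)$. By Jensen's inequality, this divergence is at most $\log\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2$. It remains to bound this second moment.

**Step 2: the second moment.** Let $B,B'$ be independent uniform members of $\mathcal F$. Put $R=B\cap B'$ and $J=|R|=\rho s$. Drop the indicator of $E_{B'}$ and integrate out the rows in $B'\setminus B$. This gives

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P'}{d\mathbb Q}\Big)^2\le(1-n^{-2})^{-2}\,\mathbb E\,M_J,\qquad M_J:=\mathbb E_{\mathbb P_B}[1_{E_B}\Lambda_R].$$

By symmetry, $M_J$ depends only on $J$. If $\rho\beta\le1/2$, dropping the remaining indicator gives

$$M_J\le(1-\rho^2\beta^2)^{-d/2}\le\exp(C_2J^2\log L/s). \tag{12}$$

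Fix a constant $\rho_0\in(0,1/2)$ with $\rho_0\beta\le1/2$ and $C_2\rho_0\le1/8$. Put $j_1=\max(24,sL^{-3/4})$, which is below $\rho_0s$ for large $n$. We split $\mathbb EM_J$ into three ranges.

*Small overlaps, $J\le j_1$.* Here (12) is at most $e^{tJ}$, where $t=C_2j_1\log L/s\to0$. Since $\mathcal F$ is spread,

$$\mathbb Ee^{tJ}=\mathbb E\sum_{R'\subset B}(e^t-1)^{|R'|}1\{R'\subset B'\}\le\exp\big(s\gamma(e^t-1)\big)\le\exp\big(2C_2j_1(\log L)^3/L\big).$$

*Moderate overlaps, $j_1<j\le\rho_0s$.* We have $\mathbb P(J=j)\le(es\gamma/j)^j$ and $M_j\le L^{j/8}$. Hence, for large $n$,

$$\mathbb P(J=j)M_j\le\big(eL^{-1/8}\log^2L\big)^j\le L^{-j/10}.$$

These terms sum to at most $L^{-2}$.

*Large overlaps, $j=\rho s>\rho_0s$.* By (11) and $\beta\sqrt d\le C\sqrt{s\log L}$,

$$\log M_j\le d\psi(\rho\beta)+C\sqrt{s\log L\log n}+Cs\sqrt{(1-\rho)h(\rho)\log L}.$$

The middle term is $o(s)$. Strong concavity of $\rho\mapsto\log(1+\rho\beta)$ gives

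$$\rho\psi(\beta)-\psi(\rho\beta)=\tfrac12\big(\log(1+\rho\beta)-\rho\log(1+\beta)\big)\ge\frac{\beta^2\rho(1-\rho)}{4(1+\beta)^2}.$$

Therefore $d\psi(\rho\beta)\le\rho(\log N-\eta s)-c_1s(1-\rho)\log L$ for a constant $c_1>0$. By the inequality of arithmetic and geometric means,

$$\log M_j\le\rho\log N-\eta\rho_0s-\tfrac{c_1}2s(1-\rho)\log L+Csh(\rho)+o(s).$$

On the other hand, $\mathbb P(J=j)\le\binom sj\binom n{s-j}/N$. Use the lower bound in (10), the bound $n/s\le2L$, and $(1-\rho)\log\frac1{1-\rho}\le h(\rho)$. They give

$$\log\mathbb P(J=j)\le-\rho\log N+2sh(\rho)+s(1-\rho)\log(2e\log^2L).$$

Adding the last two displays, for large $n$,

$$\frac1s\log\big(\mathbb P(J=j)M_j\big)\le-\eta\rho_0+o(1)+\sup_{0\le\rho\le1}\Big\{Ch(\rho)-\frac{c_1}4(1-\rho)\log L\Big\}.$$

The supremum tends to zero, because $h$ is continuous, $h(1)=0$ and $L\to\infty$. So these terms sum to at most $se^{-\eta\rho_0s/2}\le L^{-2}$.

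Combining the three ranges gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le Cj_1(\log L)^3/L$, which proves (iii). □

### B.2 Assembling the partition

*Proof of Lemma 3.* Call $t_i$ the type of point $i$, and let $n_t$ be the number of points of type $t$. Condition on the types. We may assume that $|n_t/n-p_t|\le n^{-1/3}$ for all $t$.

**Step 1: sizes and entropy.** Put $\zeta=(\log L)^{-3/2}$. Choose integers $L_u=Lq_u+O(1)$ with $\sum_uL_u=L-1$. Give the tag $u$ to $L_u$ of the first $L-1$ cells, and tag the last cell arbitrarily. Each of the first $L-1$ cells that has tag $u$ will contain

$$s_{tu}=\Big\lfloor(1-\zeta)\frac{n_tP_{tu}}{Lp_tq_u}\Big\rfloor$$

points of type $t$. The remaining points form the last cell.

The quantities $1/L$, $1/m$ and $n^{-1/3}$ are all $o(\zeta)$. Hence $L_us_{tu}=nP_{tu}+O(\zeta n)$, and each of the first $L-1$ cells has size $m(1+O(\zeta))$. The number $v_t$ of remaining points of type $t$ satisfies $\zeta n_t/2\le v_t\le C\zeta n$. This gives the required counts.

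Suppose that cells $B_1,\dots,B_{\ell-1}$ have been chosen, and let $V_\ell$ be the set of unused points. Let $\mathcal F_\ell$ consist of all subsets of $V_\ell$ with the type counts prescribed for cell $\ell$. Its cardinality $N_\ell$ does not depend on the earlier choices. It is spread for large $n$, because at least $v_t$ points of type $t$ are available and $s_{tu}/v_t\le C/(\zeta L)\le\gamma$.

The product of the $N_\ell$ telescopes:

$$\prod_{\ell<L}N_\ell=\prod_t\frac{n_t!}{v_t!\prod_u(s_{tu}!)^{L_u}}.$$

We have $\log(n_t!/v_t!)\ge(n_t-v_t)(\log n_t-1)$, and $\log s!\le s(\log s-1)+\log s+1$ for $s\ge1$. Summing over the pairs with $P_{tu}>0$,

$$\sum_{\ell<L}\log N_\ell\ge\sum_{t,u}L_us_{tu}\log\frac{n_t}{s_{tu}}-O(L\log n)\ge n\log L-nI(P)-o(n). \tag{13}$$

The last step uses $n_t/s_{tu}\ge Lp_tq_u/P_{tu}$ and $\zeta\log L\to0$.

**Step 2: successive couplings.** Start with $\mathbf W^{(0)}=\mathbf W$. At step $\ell<L$, apply the coupling of Lemma 4 for $\mathcal F_\ell$ to the rows of $\mathbf W^{(\ell-1)}$ in $V_\ell$, using fresh randomness. Leave the other rows unchanged. This produces $B_\ell$ and $\mathbf W^{(\ell)}$; let $\beta_\ell$ be the parameter used.

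By Lemma 4(i) and induction, given $B_1,\dots,B_\ell$ the rows of $\mathbf W^{(\ell)}$ in $V_{\ell+1}$ are independent standard Gaussian vectors. So the next step is legitimate.

Let $\mathbf W'=\mathbf W^{(L-1)}$, and let $\tilde z$ be the resulting partition. By Lemma 4(iii) and the triangle inequality in $L^2$,

$$\mathbb E\|\mathbf W-\mathbf W'\|^2\le C(L+nL^{-3/4})(\log L)^3=o(n/\log L). \tag{14}$$

Each of the first $L-1$ cells satisfies Lemma 4(ii), since its rows are not changed later. The last cell contributes a $\chi_d^2$ variable to $\|\Pi_{\tilde z}\mathbf W'\|^2$. So, with probability tending to one,

$$\|\Pi_{\tilde z}\mathbf W'\|^2\ge d+\sum_{\ell<L}d(1+\beta_\ell)-CL\sqrt{d\log n}.$$

The right side is $O(Ld)$, and $\tau_n\sqrt{Ld}\le C\sqrt{n\log L}$. Also $\|\Pi_{\tilde z}\mathbf W\|\ge\|\Pi_{\tilde z}\mathbf W'\|-\|\mathbf W-\mathbf W'\|$ and $\tau_nL\sqrt{d\log n}=o(n)$. Thus (14) and Markov's inequality give, with probability tending to one,

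$$\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2\ge\frac{\tau_n}2d+\sum_{\ell<L}\frac{\tau_n}2d(1+\beta_\ell)-o(n). \tag{15}$$

**Step 3: evaluating the gain.** A direct calculation gives the identity

$$\frac{\tau_n}2(1+\beta)=\frac12\log(1+b)+\psi(\beta)-\psi\Big(\frac{\beta-b}{1+b}\Big). \tag{16}$$

By (4) and (10), $\psi(\beta_\ell)/\psi(b)=1+O(\log\log L/\log L)$. Since $\psi(x)/x$ is increasing, the same estimate holds for $\beta_\ell/b$. As $\psi(x)\le x^2$ for $|x|\le1/2$,

$$d\,\psi\Big(\frac{\beta_\ell-b}{1+b}\Big)\le Cdb^2\Big(\frac{\log\log L}{\log L}\Big)^2=o(m),$$

uniformly in $\ell$. For the last cell, $\tau_n\ge\log(1+b)-b^2$ and $db^2\le Cm\log L=o(n)$.

Insert (16) into (15), and recall that $d\psi(\beta_\ell)=\log N_\ell-\eta|B_\ell|$. We obtain

$$\frac{\tau_n}2\|\Pi_{\tilde z}\mathbf W\|^2\ge\frac{Ld}2\log(1+b)+\sum_{\ell<L}\log N_\ell-\eta n-o(n).$$

By (13), the right side is at least $A_n-nI(P)-\eta n-o(n)$. The existence of such a partition is an event determined by $\mathbf W$ and the types alone, so the auxiliary randomness plays no role in the conclusion. □
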